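# Occlusion Undoes Compression: The Minimax Rate of Online Compressed Robust PCA with One Fixed Operator

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online compressed robust PCA applies the same $p\times d$ matrix to every sample, so the part of the low-rank component in its kernel appears to be lost. We ask how fast this part can be learned when the corruptions are occlusions, which replace entries instead of adding to them, and when each sample has far more occluded entries than measurements. Let $s=p/d$ be the compression ratio, $\rho$ the occlusion rate and $T$ the number of samples. For fixed rank, we prove that the best mean squared error over all operators and all estimators is of order $\min\{1,(\rho/s)(\rho^2T)^{-1/k}\}$. For nonnegative data, $k$ is the least integer with $p^k\ge d$. For signed data it is the least odd such integer. The rate is tight up to constants, outside logarithmic windows around the values of $p$ where $k$ jumps. A one-pass algorithm with $O(d)$ memory attains it.**

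## I. Introduction

Robust principal component analysis (RPCA) separates a data matrix $X=L+E\in\mathbb R^{d\times T}$ into a low-rank part and a sparse part [2]. Its compressed version has been analyzed for operators that mix the columns of $X$ [3], [4], and for a fresh Gaussian operator on each column [5]. These guarantees all use more measurements than there are corrupted entries.

Pan, Feng, Chen and Yang [1] proposed a simpler architecture for streams. One operator $A\in\mathbb R^{p\times d}$ is chosen, and the receiver sees
$$y_t=Ax_t,\qquad t=1,\dots,T.$$
Their recovery theorem is taken from [3] and assumes a Haar-random subspace of $\mathbb R^{d\times T}$, which this architecture does not supply. There is a real obstacle here. If $E$ is unrelated to $L$, then moving the column space of $L$ along $\ker A$ leaves the observations unchanged. One can recover $AL$ and $E$ [6], but a shared operator is inconsistent even for ordinary covariance estimation [7].

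In video, however, $E$ is related to $L$. A foreground object or a faulty pixel *replaces* the background, so the error at that pixel is the foreground value minus the background value. The corruption therefore carries information about $L$. This leads to our question: *how fast can $L$ be learned through one fixed operator, when the compression is so strong that there are far fewer measurements than corrupted entries?*

We show that root mean squared error $\varepsilon$ needs, and is achieved with,
$$T\asymp \rho^{k-2}\,(s\varepsilon^2)^{-k}$$
samples, where $k$ is the order described in the abstract. The result has three notable features. First, any polynomial compression $p=d^{a}$ permits recovery from polynomially many samples, even when a constant fraction of every sample is occluded. Second, the foreground may have an unknown law with arbitrary dependence between pixels. Third, the lower bound holds for every operator, however ill-conditioned, and without measurement noise.

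Several of the ideas we use are known. Fluctuation microscopy uses cumulants of blinking sources to see beyond a fixed optical system [8]. Its second-order resolution and its Fisher information are studied in [9], [10]. Correlations let $p$ measurements locate about $p^2$ sources [11], and the tight sample complexity of support recovery from variances, with fresh operators, is found in [12]. Minimax rates under speckle noise are studied in [13]. In multi-reference alignment, the first informative moment determines the sample complexity at high noise [14].

To our knowledge, none of these works determines a rate that is optimal over all fixed operators at every cumulant order. The difficulty is that the lower-order moments are informative here, and are measured very accurately. We split each occlusion into two independent parts. The first is invisible below order $k$. The second reveals only a statistic with too few bits to describe $L$.

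## II. Problem Formulation

### A. Notations

We write $\circ$ for the entrywise product, $s=p/d$ for the compression ratio, and $\|\cdot\|_{L^q}$ for the $q$th moment norm of a random variable. Fix a rank $r$ and a number $K\ge4^r$.

**Definition 1** (occluded stream)**.** *A stream belongs to the class $\mathcal P_\pm$ if*
$$x_t=(1-m_t)\circ Uv_t+m_t\circ f_t,$$
*where the three i.i.d. sequences $(v_t)$, $(m_t)$, $(f_t)$ are mutually independent and:*

1. *the rows $u_i$ of $U\in\mathbb R^{d\times r}$ satisfy $\|u_i\|\le K$, and $U^\top U\succeq (d/K)I$;*
2. *$\|v_t\|\le K$, and $v_t$ has a density bounded by $K$;*
3. *the entries of $m_t$ are independent Bernoulli$(\rho)$ variables;*
4. *$\mathbb E\exp(|f_{t,i}|/K)\le2$ for every $i$.*

*It belongs to $\mathcal P_+$ if also $Uv_t\ge0$ entrywise, almost surely.*

Condition 1 is an incoherence condition. We have $X=L+E$, with columns $l_t=Uv_t$ and $e_t=m_t\circ(f_t-l_t)$. The receiver knows $A$, $r$, $K$ and $\rho$. It knows neither the masks $m_t$ nor the laws of $v_t$ and $f_t$. The minimax risk of a class $\mathcal P$ is
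$$R(\mathcal P)=\inf_{A,\hat L}\ \sup_{\mathcal P}\ \frac1{dT}\,\mathbb E\|\hat L-L\|_F^2 .$$
The operator $A$ may be random, but it is drawn once and independently of the stream.

The *admissible orders* for $\mathcal P_+$ are $k=2,3,4,\dots$, and we set $k^-=k-1$. For $\mathcal P_\pm$ they are $k=3,5,7,\dots$, and we set $k^-=k-2$.

Fix an admissible $k$ and a number $\delta>0$. The positive constants $c$ and $C$ depend only on $r,K,k,\delta$ and may change between occurrences. We work in the regime
$$d\ge C,\qquad d^\delta s\le\rho\le c,\qquad C\log d\le T\le d^{1/\delta}. \tag{1}$$
Thus occluded entries outnumber measurements by a factor of at least $d^\delta$ on average.

### B. The Cumulant Algorithm

Let $p_0=\lfloor p/(2k)\rfloor$ and $n_0=\lceil C\log d\rceil$. By (1) we may assume $T\ge2n_0$.

**Definition 2** (resolving blocks)**.** *Let $B_1,\dots,B_k\in\mathbb R^{p_0\times d}$ have unit columns, and put $P_a=B_a^\top B_a$. The blocks are resolving if*
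$$\max_{a,i}\sum_jP_a(i,j)^2\le C/s\qquad\text{and}\qquad\Gamma:=P_1\circ\dots\circ P_k\succeq I/2 .$$

Our operator stacks $B_1D,\dots,B_kD$, where $D$ is a diagonal matrix of independent random signs. It also reads a uniformly random set $\Omega$ of $n_0$ coordinates, the same set for every sample. Write $y_t^{a}=B_aDx_t$.

The coordinates in $\Omega$ determine $v_t$ up to a change of basis. Given $v_t$, the $k$th joint cumulant of the blocks is a polynomial in $v_t$. Its leading part does not involve the foreground, and it determines the $k$th powers of the background entries.

Let $\kappa$ be the $k$th cumulant of $-m$, where $m\sim\text{Bernoulli}(\rho)$. Then $\kappa=(-1)^k\rho+O(\rho^2)$, so $|\kappa|\ge\rho/2$.

**Algorithm 1: Online cumulant recovery**

1. For each $t$, find $w_t^0\in\mathbb R^r$ satisfying as many as possible of the equations
$$x_{t,j}=\sum_{q=1}^rw^0_{t,q}\,x_{q,j},\qquad j\in\Omega .$$
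2. Among the first $n_0$ samples, choose $t_1,\dots,t_r$ maximizing $|\det[w^0_{t_1},\dots,w^0_{t_r}]|$. Put $w_t=[w^0_{t_1},\dots,w^0_{t_r}]^{-1}w_t^0$.
3. For $t>n_0$ and $a\le k$, form
$$z_t^a=B_a^\top\Big(y_t^a-\sum_qw_{t,q}\,y^a_{t_q}\Big).$$
4. For each pixel $i$ and each nonempty $J\subseteq[k]$, regress $\prod_{a\in J}z^a_{t,i}$ by least squares on the monomials of degree at most $k$ in $w_t$. Let $\hat M_J(i,q)$ be the coefficient of $w_{t,q}^{|J|}$.
5. Summing over the partitions $\pi$ of $[k]$, set
$$\hat W(i,q)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{J\in\pi}\hat M_J(i,q).$$
6. Let $\hat U$ be the entrywise real $k$th root of $\hat H=\kappa^{-1}D^k\Gamma^{-1}\hat W$, taking positive parts first if $k$ is even. Output $\hat l_t=\hat Uw_t$, clipped entrywise to $[-K^2,K^2]$.

If a step is undefined, the output is zero. Step 4 needs only running sums. With the hashed blocks of Lemma 1, the algorithm makes one pass, with $O(d)$ working memory and $O(d)$ arithmetic operations per sample. It emits the coefficients $w_t$ as it goes and the basis $\hat U$ at the end.

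### C. Performance Guarantees

Define
$$\varepsilon_k^2=\min\Big\{1,\ \frac\rho s\,(\rho^2T)^{-1/k}\Big\}.$$
In both theorems, $\mathcal P$ is either class, $k$ is admissible for it, and (1) holds.

**Theorem 1** (recovery guarantee)**.** *If $p\ge Cd^{1/k}$, then resolving blocks exist. With any resolving blocks, Algorithm 1 satisfies*
$$\frac1{dT}\,\mathbb E\|\hat L-L\|_F^2\le C\varepsilon_k^2$$
*on every stream in $\mathcal P$. The expected squared sine of the largest principal angle between the ranges of $\hat U$ and $U$ obeys the same bound.*

**Theorem 2** (main result)**.** *If $p^{k^-}\le cd/\log d$, then $R(\mathcal P)\ge c\varepsilon_k^2$. Consequently,*
$$R(\mathcal P)\asymp\varepsilon_k^2\qquad\text{whenever}\qquad Cd^{1/k}\le p\le c\,(d/\log d)^{1/k^-}.$$

## III. Proof

The argument has five steps. (I) We construct resolving blocks and recover the coefficients. (II) We bound the error of the cumulants, which proves Theorem 1. (III) We bound a Hellinger distance by moments of jump measures. (IV) We split an occlusion into two independent parts. (V) We reduce an arbitrary operator to a model with Gaussian noise and bound the information in each part, which proves Theorem 2.

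Besides standard inequalities, we use three published results.

**Fact A** ([15], Theorem 5.62)**.** Let $\zeta_1,\dots,\zeta_d$ be independent isotropic vectors in $\mathbb R^N$, with $N\ge d$ and $\|\zeta_i\|^2=N$. Put $\mu=N^{-1}\mathbb E\max_i\sum_{j\ne i}\langle\zeta_i,\zeta_j\rangle^2$. The Gram matrix $\Gamma$ of the vectors $\zeta_i/\sqrt N$ satisfies $\mathbb E\|\Gamma-I\|\le C\sqrt{\mu\log d/N}$.

**Fact B** ([16], Lemma 1)**.** Given $a_1,\dots,a_n\in\mathbb R^p$ and $\lambda>0$, there are weights $\omega_i\in[0,1]$, at most $p/\lambda$ of them different from $1$, such that $M=\sum_i\omega_i^2a_ia_i^\top$ satisfies $\omega_i^2a_i^\top M^+a_i\le\lambda$ for all $i$.

**Fact C** (matrix Chernoff bound [17])**.** Consider independent positive semidefinite matrices of dimension at most $p$ and norm at most $\lambda$. If their expectations sum to at least $\mu I$, then their sum is at least $\mu I/2$, except with probability $pe^{-\mu/(8\lambda)}$.

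### A. Recovery

**Lemma 1.** *Resolving blocks exist if $p_0^k\ge d$. If $p_0^k\ge Cd\log d$, dense blocks with independent uniform entries $\pm p_0^{-1/2}$ are resolving with probability at least $1/2$.*

*Proof.* For the first claim we hash the pixels, as in CountSketch [18]. Write $i\in\{0,\dots,d-1\}$ in base $p_0$ with digits $i_1,\dots,i_k$, least significant first. Put $h_1(i)=i_1$, and $h_a(i)=i_1+i_a\bmod p_0$ for $a\ge2$. Let column $i$ of $B_a$ be the standard basis vector indexed by $h_a(i)$. The $k$ hash values determine $i$, so $\Gamma=I$. Each $h_a$ takes each value at most $\lceil d/p_0\rceil$ times, which gives the other condition.

For dense blocks, fix $i$. The variables $p_0P_a(i,j)^2$, over $j\neq i$ and $a\le k$, are independent, with mean $1$ and second moment at most $3$. Bounding the largest deviation by the Euclidean norm of all $d$ deviations gives
$$\mathbb E\max_i\sum_{j\ne i}\prod_ap_0P_a(i,j)^2\le d+3^{k/2}d .$$
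The same bound holds with a single factor in place of the product.

Apply Fact A to the tensor products of the $k$ sign columns, with $N=p_0^k$ and $\mu\le Cd$. Markov's inequality then gives both conditions. □

Both conditions can be checked, so dense blocks may be redrawn until they hold.

Let $V=[v_{t_1},\dots,v_{t_r}]$ have the largest absolute determinant among $r$-tuples from the first $n_0$ samples. Ties are broken as in step 2. Let $\phi(w)$ be the vector of monomials of degree at most $k$. Let $\mathcal G$ be the event
$$\|V^{-1}\|\le C,\qquad \frac1T\sum_{t>n_0}\phi(V^{-1}v_t)\phi(V^{-1}v_t)^\top\succeq cI .$$
This event depends only on $(v_t)$.

**Lemma 2.** *With probability at least $1-1/T$, the event $\mathcal G$ holds and $w_t=V^{-1}v_t$ for all $t$.*

*Proof.* Each exceptional event below has probability at most $Ce^{-cn_0}$, and there are $O(T)$ of them.

By Hoeffding's inequality, $n_0^{-1}\sum_{j\in\Omega}u_ju_j^\top\succeq I/(2K)$. Hence, for every $z\ne0$, we have $\langle u_j,z\rangle\ne0$ for at least a fraction $1/(2K^3)$ of the indices in $\Omega$.

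Call $j\in\Omega$ bad for $t$ if it is occluded in one of the samples $1,\dots,r,t$. We may assume $(r+1)\rho\le1/(16K^3)$. By Hoeffding's inequality again, the bad fraction is at most $1/(8K^3)$ for every $t$.

The matrix $V_0=[v_1,\dots,v_r]$ is almost surely invertible. The vector $V_0^{-1}v_t$ violates only bad equations in step 1. Any other vector violates at least a fraction $3/(8K^3)$ of the equations. So $w^0_t=V_0^{-1}v_t$, and it can be found by trying all $r\times r$ subsystems. Step 2 then gives $w_t=V^{-1}v_t$.

Bounded density and bounded support imply that a group of $r$ samples has absolute determinant at least $c$ with probability at least $1/2$. There are $\lfloor n_0/r\rfloor$ independent groups, so $|\det V|\ge c$ and $\|V^{-1}\|\le C$.

Given $V$, the later vectors $V^{-1}v_t$ are i.i.d., with norm and density at most $C$. Let $Q$ be a polynomial of degree at most $k$ with unit coefficient vector. The volume of $\{\|w\|\le C:|Q(w)|\le x\}$ tends to zero with $x$, uniformly in $Q$ by compactness. Hence $\mathbb E\,Q(V^{-1}v_t)^2\ge c$. Hoeffding's inequality, applied entrywise, gives the bound on the empirical matrix. □

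*Proof of Theorem 1.* Both losses are bounded and $\varepsilon_k^2\ge1/T$. By Lemma 2, it suffices to analyze steps 3–6 with the true coefficients $w_t=V^{-1}v_t$, conditionally on a sequence $(v_t)$ in $\mathcal G$. This conditioning does not affect the masks, the foregrounds or $D$.

Put $\bar U=UV=[l_{t_1},\dots,l_{t_r}]$ and $E_0=[e_{t_1},\dots,e_{t_r}]$. Then $l_t=\bar Uw_t$, and
$$z_t^a=P_aD\big[m_t\circ f_t-(\operatorname{diag}(m_t)\bar U+E_0)w_t\big]. \tag{2}$$

*Moments.* Put $\tau=\sqrt{\rho/s}\ge1$. Let $h$ be a vector independent of $(m_t,D)$ with $\|h_j\|_{L^{2k}}\le C$ for all $j$. Khintchine's inequality, followed by Hölder's inequality on each term of the expanded power, gives
$$\mathbb E\big|(P_aD(m_t\circ h))_i\big|^{2k}\le C\,\mathbb E\Big(\sum_jP_a(i,j)^2m_{t,j}\Big)^k\le C\tau^{2k}. \tag{3}$$
For the last step, note that the summands are independent, lie in $[0,1]$, and have total mean at most $C\tau^2$. The bracket in (2) is a sum of $r+1$ vectors of this form. So $\|z^a_{t,i}\|_{L^{2k}}\le C\tau$.

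*Population values.* Let $\mathcal F$ be generated by $D$ and $E_0$. By (2), $\mathbb E[\prod_{a\in J}z^a_{t,i}\mid\mathcal F]$ is a polynomial of degree at most $|J|$ evaluated at $w_t$. It is the same polynomial for all $t>n_0$. Its coefficient of $w_{t,q}^{|J|}$ is
$$M_J(i,q)=\mathbb E\Big[\prod_{a\in J}\xi_a\,\Big|\,\mathcal F\Big],\qquad \xi_a=-\big(P_aD(m\circ l_{t_q}+e_{t_q})\big)_i ,$$
where $m$ is a fresh mask.

With $M_J$ in place of $\hat M_J$, step 5 computes the conditional joint cumulant $W(i,q)$ of $\xi_1,\dots,\xi_k$. Joint cumulants of order $k\ge2$ are multilinear, unchanged by shifts, and additive over independent summands. Therefore
$$W(i,q)=\kappa\sum_j\Gamma_{ij}D_{jj}^k\,\bar U_{jq}^k .$$
So $H=\kappa^{-1}D^k\Gamma^{-1}W$ is the entrywise $k$th power of $\bar U$.

*Sampling error.* On $\mathcal G$, the estimate $\hat M_J$ is a linear combination of the responses with weights of size at most $C/T$. It is unbiased given $\mathcal F$. The centered responses are conditionally independent, with $L^{2k/|J|}$ norm at most $C\tau^{|J|}$. Burkholder's inequality and (3) give
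$$\|\hat M_J-M_J\|_{L^{2k/|J|}}\le C\tau^{|J|}/\sqrt T,\qquad \|M_J\|_{L^{2k/|J|}}\le C\tau^{|J|}.$$

Telescope each product in step 5 and apply Hölder's inequality, using $\sum_{J\in\pi}|J|=k$. This gives $\|\hat W(i,q)-W(i,q)\|_{L^2}\le C\tau^k/\sqrt T$. Since $\|\Gamma^{-1}\|\le2$,
$$\frac1d\,\mathbb E\|\hat H-H\|_F^2\le\frac{C\tau^{2k}}{\rho^2T}.$$

*Roots.* The inequality $|x^{1/k}-y^{1/k}|\le2|x-y|^{1/k}$ holds for $x,y\ge0$, and for all real $x,y$ when $k$ is odd. Even $k$ occurs only for $\mathcal P_+$, where $\bar U\ge0$ and taking positive parts cannot increase the error. By Jensen's inequality,
$$\frac1d\,\mathbb E\|\hat U-\bar U\|_F^2\le C\tau^2(\rho^2T)^{-1/k}.$$
The bound for $\hat L$ follows from $\|w_t\|\le C$. The bound for the angle follows from $\sigma_{\min}(\bar U)\ge c\sqrt d$. □

### B. Optimality

For a finite measure $\Lambda$, let $\mathrm{CP}(\Lambda)$ be the law of the sum of the points of a Poisson process with intensity $\Lambda$. Then $\mathrm{CP}(\Lambda+\Lambda')=\mathrm{CP}(\Lambda)*\mathrm{CP}(\Lambda')$.

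Let $\gamma$ be the standard Gaussian density, and let $\mathsf H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. Total variation distance is at most $\mathsf H$, and $\mathsf H^2$ is subadditive over products. The next lemma is a compound Poisson form of the moment expansion used in [14]. Tensor norms are Euclidean.

**Lemma 3.** *Let $\Lambda_0,\Lambda_1$ be finite measures on a Euclidean space, and suppose that $\Delta=\Lambda_1-\Lambda_0$ has compact support. Then*
$$\mathsf H^2\big(\gamma*\mathrm{CP}(\Lambda_0),\ \gamma*\mathrm{CP}(\Lambda_1)\big)\le\frac14\sum_{j\ge1}\frac1{j!}\Big\|\int x^{\otimes j}\,d\Delta(x)\Big\|^2 .$$

*Proof.* For $\alpha\in[0,1]$, put $Q_\alpha=\mathrm{CP}(\Lambda_0+\alpha\Delta)$ and $P_\alpha=\gamma*Q_\alpha$. Differentiating the convolution exponential gives $\partial_\alpha P_\alpha=\varphi*Q_\alpha$, where
$$\varphi(z)=\int\big(\gamma(z-x)-\gamma(z)\big)\,d\Delta(x).$$
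By the Cauchy–Schwarz inequality, $(\varphi*Q_\alpha)^2\le\big((\varphi^2/\gamma)*Q_\alpha\big)P_\alpha$. Hence
$$\int\frac{(\partial_\alpha P_\alpha)^2}{P_\alpha}\le\int\frac{\varphi^2}\gamma=\iint\big(e^{\langle x,x'\rangle}-1\big)\,d\Delta(x)\,d\Delta(x').$$
Expanding the exponential gives the stated sum. The left side equals $4\|\partial_\alpha\sqrt{P_\alpha}\|_2^2$, so integrating $\partial_\alpha\sqrt{P_\alpha}$ over $\alpha$ finishes the proof. □

A Bernoulli occlusion is not compound Poisson in general. It becomes so when the foreground has a convolution-equivalent density in the sense of [19]. We use
$$\nu(x)\propto \frac{e^{-|x|}}{1+x^2}.$$
Fix the integer $N=k+\lceil(2/\delta)(2+1/\delta)\rceil$.

**Lemma 4** (splitting an occlusion)**.** *There is a constant $\epsilon_0\in(0,1)$ with the following property. Let $m\sim\mathrm{Bernoulli}(\rho)$ and $f\sim\nu$ be independent, and let $\mu_0,\mu_1\in[-\epsilon_0,\epsilon_0]$. For $\theta\in\{0,1\}$, the law of $m(f-\mu_\theta)$ equals $\mathrm{CP}(F_\theta)*\mathrm{CP}(G_\theta)$, where:*

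1. *$0\le F_\theta\le C\rho\nu$, and the moments of $F_1-F_0$ of orders $1,\dots,k-1$ vanish;*
2. *$G_\theta\geq0$ is supported on $[-1,1]$ with mass at most $1$, and the moments of $G_1-G_0$ of orders $k,\dots,N-1$ vanish;*
3. *if $\mu_0=-\mu_1$ and $k$ is odd, the moment of $G_1-G_0$ of order $k-1$ also vanishes.*

*Proof.* We have $\nu*\nu\le C\nu$, because $|y|+|x-y|\ge|x|$ and
$$\int\frac{dy}{(1+y^2)(1+(x-y)^2)}=\frac{2\pi}{4+x^2}.$$
For $|\mu|\le1$, the density $\nu_\mu$ of $f-\mu$ lies between $c\nu$ and $C\nu$. Hence $\nu_\mu^{*j}\le C^j\nu$. Put $\rho'=\rho/(1-\rho)$ and
$$\Lambda_\mu=\sum_{j\ge1}\frac{(-1)^{j+1}}{j}\,(\rho')^j\,\nu_\mu^{*j}.$$
For small $\rho$ the first term dominates, so $c\rho\nu\le\Lambda_\mu\le C\rho\nu$. The characteristic function of $\mathrm{CP}(\Lambda_\mu)$ is
$$\frac{1+\rho'\hat\nu_\mu}{1+\rho'}=1-\rho+\rho\hat\nu_\mu ,$$
which is that of $m(f-\mu)$.

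The mass of $\Lambda_\mu$ is $\log(1+\rho')\le1$, whatever $\mu$ is. For $j\ge1$, its $j$th moment is the $j$th cumulant of $m(f-\mu)$. That cumulant is a polynomial without constant term in the numbers $\rho\,\mathbb E(f-\mu)^i$, so its derivative in $\mu$ is $O(\rho)$. The moments of $\Lambda_{\mu_1}-\Lambda_{\mu_0}$ of orders below $k$ are therefore at most $C\epsilon_0\rho$ in size.

Let $h$ be the polynomial of degree less than $N$ on $[-1,1]$, extended by zero, whose moments of orders $0,\dots,k-1$ equal those of $\Lambda_{\mu_1}-\Lambda_{\mu_0}$ and whose moments of orders $k,\dots,N-1$ vanish. It exists because the Gram matrix of the monomials is invertible, and it satisfies $|h|\le C\epsilon_0\rho$. For small $\epsilon_0$ we get $|h|\le\min(\Lambda_{\mu_0},\Lambda_{\mu_1})$.

Take $G_1=\max(h,0)$, $G_0=\max(-h,0)$ and $F_\theta=\Lambda_{\mu_\theta}-G_\theta$. This proves claims 1 and 2. If $\mu_0=-\mu_1$, then $\Lambda_{\mu_0}$ is the reflection of $\Lambda_{\mu_1}$. Their even moments agree, which proves claim 3. □

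*Proof of Theorem 2.* We construct a prior that does not depend on $A$ and bound the Bayes risk for every fixed $A$. This also covers random operators. Put $\eta=c_1\varepsilon_k$, where the small constant $c_1$ is chosen below.

*The prior.* Let $v_t$ be uniform on $[1/2,1]^r$. On $\lceil d/2\rceil$ pixels, the foreground is zero and the rows $u_i$ cycle through the standard basis of $\mathbb R^r$. Each of the other $d_0=\lfloor d/2\rfloor$ pixels receives one of two types by a fair coin.

- A *noise pixel* has $u_i=0$ and a standard Gaussian foreground.
- A *test pixel* has foreground $\eta f$ with $f\sim\nu$, and carries a fair bit $\theta_i$. Only the first entry of $u_i$ can be nonzero. It equals $\epsilon_0\eta\theta_i$ for $\mathcal P_+$, and $\epsilon_0\eta(2\theta_i-1)$ for $\mathcal P_\pm$.

Foregrounds are independent across pixels. Every such stream lies in the required class.

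*Reduction to Gaussian noise.* Let $a_i$ be the columns of $A$. Apply Fact B to the $d_0$ columns above, with $\lambda=4p/d_0$, to obtain $\omega_i$ and $M$. Let $\mathcal I$ be the set of test pixels with $\omega_i=1$, and put $n=|\mathcal I|$. We work in the range of $M$, which contains $a_i$ for every $i\in\mathcal I$.

At least $3d_0/4$ weights equal $1$, and $\rho/\lambda\ge cd^\delta$ by (1). Apply Hoeffding's inequality to $n$, and Fact C to the matrices $\omega_i^2M^{-1/2}a_ia_i^\top M^{-1/2}$. With probability at least $1/2$ over the types,
$$n\ge d_0/4\qquad\text{and}\qquad\sum_{i\text{ noise}}\omega_i^2a_ia_i^\top\succeq M/4 .$$
Given such types, apply Fact C to the masks. Since $\omega_i\le1$, with probability at least $1-Tpe^{-\rho/(32\lambda)}\ge1/2$ we have
$$\Sigma_t:=\sum_{i\text{ noise}}m_{t,i}\,a_ia_i^\top\succeq\rho M/8\qquad\text{for all }t.$$

Condition on such types and masks, on all $v_t$, and on the bits and values of the pixels that are neither noise pixels nor in $\mathcal I$. Reveal all of these to the receiver. The vector $\theta=(\theta_i)_{i\in\mathcal I}$ remains uniform. Up to a known shift,
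$$y_t=\sum_{i\in\mathcal I}a_ix_{t,i}+\mathcal N(0,\Sigma_t).$$

Put $b_i=\eta(\rho M/16)^{-1/2}a_i$. Then
$$\|b_i\|^2\le\beta:=16\lambda\eta^2/\rho\le C\eta^2s/\rho\le Cd^{-\delta}.$$
The receiver can simulate $y_t$ from
$$Z_t=\sum_{i\in\mathcal I}b_i\,x_{t,i}/\eta+\mathcal N(0,2I).$$
It multiplies by $(\rho M/16)^{1/2}$ and adds independent Gaussian noise of covariance $\Sigma_t-\rho M/8$. So it suffices to consider estimators based on $(Z_t)$.

*Splitting the data.* We have $x_{t,i}/\eta=\mu_{\theta_i}+m(f-\mu_{\theta_i})$. Here $(\mu_0,\mu_1)=(0,\epsilon_0v_{t,1})$ for $\mathcal P_+$, and $(\mu_0,\mu_1)=(-\epsilon_0v_{t,1},\epsilon_0v_{t,1})$ for $\mathcal P_\pm$. By Lemma 4, $Z_t$ has the law of $Z_t^F+Z_t^G$, where
$$Z_t^F=\sum_{i\in\mathcal I}b_i\,\xi^F_{t,i}+\mathcal N(0,I),\qquad Z_t^G=\sum_{i\in\mathcal I}b_i\,(\mu_{\theta_i}+\xi^G_{t,i})+\mathcal N(0,I).$$
Here $\xi^F_{t,i}\sim\mathrm{CP}(F_{\theta_i})$ and $\xi^G_{t,i}\sim\mathrm{CP}(G_{\theta_i})$, and all terms are independent given $\theta$. The measures depend on $t$ through the known number $v_{t,1}$. We give the receiver both sequences $Z^F$ and $Z^G$.

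*The first part says little about each bit.* Fix $i$ and all bits other than $\theta_i$. Put $x_*=d^{\delta/4}$, so that $\beta x_*^2\le1$. Delete the jumps of pixel $i$ whose size exceeds $x_*$. This changes the law of $Z^F$ by at most $CTe^{-x_*}$ in total variation.

After this truncation, the $j$th moment of $F_1-F_0$ has size at most $Ce^{-x_*/2}$ for $1\le j<k$, and at most $C\rho x_*^{j-k}$ for $j\ge k$. Flipping $\theta_i$ changes the jump measure of $Z_t^F$ by the image of this signed measure under $x\mapsto xb_i$. By Lemma 3, the squared Hellinger distance per sample is at most $C(e^{-x_*}+\rho^2\beta^k)$.

By the definition of $\eta$,
$$T\rho^2\beta^k\le CT\rho^2(\eta^2s/\rho)^k\le Cc_1^{2k}.$$
For small $c_1$, flipping one bit therefore changes the law of the whole sequence $Z^F$ by at most $1/10$ in total variation.

The mutual information between a fair bit and an observation, in bits, is at most the total variation distance between the two conditional laws. Since the bits are independent,
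$$I(\theta;Z^F)\le\sum_{i\in\mathcal I}I(\theta_i;Z^F\mid\theta_{-i})\le n/10. \tag{4}$$

*The second part can be simulated from few bits.* Consider the tensors
$$S_j(\theta)=\sum_{i\in\mathcal I}\theta_i\,b_i^{\otimes j},\qquad 1\le j\le k^- .$$
They have at most $kp^{k^-}$ entries in total, each in $[-d,d]$. Let $\psi(\theta)$ record these entries rounded down to a grid of spacing $(dTp^k)^{-1}$. By the hypothesis on $p$,
$$\log_2|\operatorname{range}\psi|\le Cp^{k^-}\log d\le n/10. \tag{5}$$

Suppose $\psi(\theta)=\psi(\theta')$. Then $\|S_j(\theta)-S_j(\theta')\|\le1/(dT)$ for $j\le k^-$. The $j$th moment tensor of the difference between the two jump measures of $Z_t^G$ is
$$\Big(\int x^j\,d(G_1-G_0)\Big)\sum_{i\in\mathcal I}(\theta_i-\theta_i')\,b_i^{\otimes j}.$$
Its norm is at most $2/(dT)$ for $j\le k^-$. It vanishes for $k^-<j<N$, by claims 2 and 3 of Lemma 4. Its norm is at most $2d\beta^{j/2}$ for $j\ge N$.

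The two drifts $\sum_ib_i\mu_{\theta_i}$ and $\sum_ib_i\mu_{\theta'_i}$ differ by at most $2/(dT)$ in norm. Because of the Gaussian noise, this costs no more than $2/(dT)$ in total variation per sample. By Lemma 3 and the choice of $N$, the two laws of $Z^G$ are within total variation distance
$$CT\Big(\frac1{dT}+d\beta^{N/2}\Big)\le\frac Cd .$$
So, at a cost of $C/d$, we may generate $Z^G$ from a fixed representative of the cell $\psi^{-1}(\psi(\theta))$.

*Conclusion.* After this replacement, the data are a randomized function of $(Z^F,\psi(\theta))$. By (4) and (5), they carry at most $n/5$ bits about $\theta$. Apply Fano's inequality to each bit and use concavity of the binary entropy. Any decoder then errs on at least $n/5$ bits in expectation. Undoing the replacement leaves at least $n/6$ expected errors.

Given $\hat L$, decode $\theta_i$ by choosing the nearer of the two possible $i$th rows of $L$. These rows are at distance at least $\sqrt T\epsilon_0\eta/2$. Each error therefore contributes at least $T(\epsilon_0\eta/4)^2$ to $\|\hat L-L\|_F^2$.

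The conditioning event has probability at least $1/4$, and $n\ge d_0/4$ on it. Hence $R(\mathcal P)\ge c\eta^2\ge c\varepsilon_k^2$. Theorem 1 gives the matching upper bound. □

## IV. Examples

We illustrate the theorems analytically and report no simulations. Table I gives the number of samples needed for a small root mean squared error $\varepsilon$, within regime (1).

**TABLE I:** Optimal number of samples, up to constants, when $p=d^a$.

| Range of $a$ | Nonnegative $L$ | Signed $L$ |
|---|---|---|
| $1/2<a<1$ | $(s\varepsilon^2)^{-2}$ | $\rho\,(s\varepsilon^2)^{-3}$ |
| $1/3<a<1/2$ | $\rho\,(s\varepsilon^2)^{-3}$ | $\rho\,(s\varepsilon^2)^{-3}$ |
| $1/4<a<1/3$ | $\rho^2(s\varepsilon^2)^{-4}$ | $\rho^3(s\varepsilon^2)^{-5}$ |
| $1/5<a<1/4$ | $\rho^3(s\varepsilon^2)^{-5}$ | $\rho^3(s\varepsilon^2)^{-5}$ |

*Row and column sums.* For square frames, the row sums and the column sums form two resolving blocks. So $O(\sqrt d)$ fixed measurements per frame recover a nonnegative background to any fixed accuracy from $O(d)$ frames. This count does not depend on $\rho$ within regime (1), and no operator of that size does better.

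*A jump at the square root.* Let $\rho$ and $\varepsilon$ be small constants, and let the background be nonnegative. Reducing $p$ from $C\sqrt d$ to $c\sqrt{d/\log d}$ raises the required number of frames from order $d$ to order $(d\log d)^{3/2}$.

*The limit of compression.* Let $\rho$ be a small constant, $p=d^{o(1)}$, and $T\le d^B$ for a fixed $B$. Theorem 2 with an admissible $k>2B$ shows that the risk stays bounded away from zero. Thus subpolynomially many fixed measurements never give consistent recovery from polynomially many samples.

## V. Conclusion

Occlusions allow one fixed operator to recover the whole low-rank component with far fewer measurements than corrupted entries. We determined the optimal rate, which is governed by the first usable cumulant order whose tensor has at least $d$ entries.

The results have limits. The constants depend on the rank and the order, and the bounds do not meet in logarithmic windows around the jumps. The algorithm uses independent masks and $O(\log d)$ direct reads that are exact wherever they are not occluded. We do not know whether the same rate is attainable with a purely dense operator or under dense measurement noise.
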